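# Can One Reviewer Outvote the Crowd? From Spare Latent Factors to Voting Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Community Notes ranks fact-checks by the note intercepts of a Biased Matrix Factorization (BMF). Gamba et al. showed that regularization decides whose viewpoint these intercepts report. We determine how much voting power it gives to a coalition. When every latent axis carries real disagreement, a fraction $\varepsilon$ of the reviewers has weight $O(\varepsilon)$. With a spare axis, the answer depends on an explicit threshold for the ratio $\kappa$ of intercept to factor regularization. Below the threshold the coalition can obtain weight $\Theta(\sqrt\varepsilon)$. Above it, $\Theta(1+\lambda n)$ of the $n$ reviewers are necessary and sufficient to write a pattern of their choice into the scores, where $\lambda$ is the regularization strength. As $\lambda\to0$ with $\kappa$ large, one reviewer can impose all but an $O(\log m/m)$ fraction of the rankings of $m$ notes by an arbitrarily small change to her ratings. The one-axis model is also exposed when sincere reviewers mostly agree: the price of capture then grows with the square of their polarization.

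## 1 Introduction

A reviewer on X's Community Notes never learns how much her ratings counted, because the platform does not tally them. It fits BMF to all ratings at once and displays the notes whose fitted intercept, read as quality, is high (Wojcik et al., 2022).

Gamba et al. (2026a) analyzed this mechanism on ratings $r_{ij}=q_j+u_iv_j$, where $q_j$ is a note's quality, $v_j$ its leaning, and $u_i$ a reviewer's ideology. The ratings determine quality only up to a *gauge shift* $q+\gamma v$, and the regularizer selects $\gamma$. Suppose regularization is weak and quality is uncorrelated with leaning. Then BMF recovers the true ranking if the pool is neutral on average, and also in the limit $\kappa\to\infty$. They compare this to Condorcet's jury, in which every juror has one vote. **We ask how many votes BMF gives to a reviewer.**

The answer comes from the same gauge freedom. The shift runs along the fitted axes, and those axes are learned from the ratings. Along them, the regularizer deletes all but at most $1/\kappa$ of the average rating. If sincere reviewers leave an axis unused, a small group can point it in any direction and so choose what is deleted.

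Let sincere reviewers disagree along $d_0$ axes, and let BMF fit $d$. Our results are as follows.

1. **Three safeguards limit every coalition.** For any complete rating matrix, BMF's scores are a weighted sum of the ballots. A small coalition has small weight if regularization is strong, or if all $d$ axes carry disagreement, or if $\kappa$ is small (Theorem 5). When $d=d_0$, its weight is $O(\varepsilon)$ (Theorem 7).
2. **Below a threshold, a spare axis gives a square-root law.** If $d>d_0$ and $\kappa<\kappa_0$, a bloc obtains weight of order $\sqrt\varepsilon$, with an explicit constant, and no strategy obtains a larger order (Theorems 7 and 8).
3. **Above the threshold, a spare axis can be captured.** If $d>d_0$ and $\kappa>\kappa_0$, the price of constant influence is $\Theta(1+\lambda n)$ reviewers (Corollary 10). In the one-axis model with weak polarization it is $\Theta(1+\lambda n+\sigma_u^2\sigma_v^2n)$ (Corollary 11).
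4. **In the limit, one reviewer is almost a dictator.** Take the limit in which one-axis BMF recovers quality, and add a second axis. One reviewer can then impose almost every ranking (Corollary 13).

Penrose (1946) proposed weighting a bloc by the square root of its size. Below the threshold, BMF arrives at the same exponent through its regularizer.

**Related work.** The closest results concern manipulation along an existing axis. Gamba et al. (2026b) study reviewers who rate as if they held another ideology. With unbounded ratings, one such reviewer can move a mean anchor anywhere. The outcome still lies in the family $q+\gamma v$, which contains at most $\binom m2+1$ strict rankings. Selvam et al. (2026) hold reviewer factors fixed, treat one note's score as a ridge regression, and compute the effect of an added rating, which can have the wrong sign. Our weights come from the same regression, but we let the coalition change the factors and we refit the whole model. Truong et al. (2025) study coordinated raters in simulation, and Goyal et al. (2026) propose a quality-sensitive factorization to resist them.

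Additional axes have been discussed as a defense (Selvam et al., 2026) and advocated on empirical grounds (Andreou and Sirivianos, 2026). Warden (2024) observed informally that a learned axis can track quality instead of ideology. Poisoning is known to rotate principal components (Rubinstein et al., 2009), and its effect on recommender predictions has been studied by Wang and Xu (2012) and Li et al. (2016). In our attack the predictions stay accurate. What changes is their division into quality and ideology.

## 2 Biased Matrix Factorization with Coordinated Reviewers

### 2.1 The BMF Mechanism

All $n$ reviewers rate all $m$ notes. Row $i$ of the rating matrix $R$ is reviewer $i$'s *ballot*.

**Notation.** Inner products on $\mathbb R^n$ and $\mathbb R^m$ are averages, so $\|\mathbf 1\|=1$. Accordingly $(Ay)_i=\frac1m\sum_jA_{ij}y_j$ and $(A^*x)_j=\frac1n\sum_iA_{ij}x_i$, and we write $(x\otimes y)_{ij}=x_iy_j$. The singular values $\sigma_l(A)$ and the operator, Frobenius and nuclear norms $\|A\|,\|A\|_F,\|A\|_*$ are the usual ones divided by $\sqrt{nm}$. The map $J$ subtracts the mean of a vector, $Q_L$ projects onto a subspace $L$, and $\bar r=R^*\mathbf 1$ is the average ballot.

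**Definition 1 (BMF).** Fix $d\ge1$ and $\lambda,\kappa>0$. BMF predicts
$$\hat R=(\hat c\mathbf 1+\hat b)\otimes\mathbf 1+\mathbf 1\otimes\hat q+Z,\qquad Z=\sum_{l\le d}\hat u_l\otimes\hat v_l .$$
A *fit* is a global minimizer of
$$\|R-\hat R\|_F^2+\lambda\sum_{l\le d}\big(\|\hat u_l\|^2+\|\hat v_l\|^2\big)+\kappa\lambda\big(\hat c^2+\|\hat b\|^2+\|\hat q\|^2\big).$$
Notes are ranked by $\hat q$.

This is the normalization in the experiments of Gamba et al. (2026a). Our statements hold for every fit. For given $Z$ the least factor penalty is $2\lambda\|Z\|_*$ (Srebro et al., 2004), so we optimize directly over $Z$ of rank at most $d$.

### 2.2 Sincere Ratings and Coalitions

**Definition 2 (Sincere model).** For $d_0\ge0$, the sincere ratings are
$$R^0=\mathbf 1\otimes q+\sum_{l\le d_0}u_l\otimes v_l .$$
The vectors $\mathbf 1,u_1,\dots,u_{d_0}$ are linearly independent. The vectors $q,v_1,\dots,v_{d_0}$ are linearly independent and have mean zero. We write $L_0=\operatorname{span}(v_l)$, $Q_0=Q_{L_0}$ and $q_\perp=q-Q_0q$.

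Positive constants $c,C$ may change from line to line. They depend only on $d$, $\kappa$, the Gram matrices of these two families, and a bound on the entries of the vectors. They never depend on $n$, $m$ or $\lambda$.

**Definition 3 (Coalitions and patterns).** A *coalition* is a set $S$ of $\varepsilon n$ reviewers, who may change each of their own ratings by at most $1$. A *pattern* is a unit vector $\zeta$ with $\|\zeta\|_\infty\le2$ that is orthogonal to $\mathbf 1$, $q$ and $L_0$. The coalition *plants* $\zeta$ with *strength* $\langle\hat q,\zeta\rangle$.

A pattern is an agenda, such as $+1$ on favored notes and $-1$ on the rest, that is uncorrelated with every sincere ballot. Under plain averaging its strength is at most $\varepsilon$.

**Running example.** Take $d=1$ and $\kappa=5$, the ratio of Community Notes' published weights $0.15$ and $0.03$. All reviewers but one rate notes A, B, C as $(1,0,-1)$. The last reports $(0.9,\,0.05,\,-0.95)$. Everyone prefers A to B. We will see that for every $n\ge2$ and all sufficiently small $\lambda$, BMF ranks B first.

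## 3 How BMF Weighs Its Reviewers

This section makes no assumption on $R\neq0$.

### 3.1 Balance Equations

For a fit, put $Y=R-(\hat c\mathbf 1+\hat b)\otimes\mathbf 1$, $X=Y-\mathbf 1\otimes\hat q$ and $E=X-Z$. The matrix $Z$ minimizes $\|X-Z\|_F^2+2\lambda\|Z\|_*$ subject to the rank bound. By von Neumann's trace inequality and its equality case (cf. Hastie et al., 2015), $X$ has a singular value decomposition $\sum_l\sigma_l(X)\,\phi_l\otimes\psi_l$ such that
$$Z=\sum_{l\le k}(\sigma_l(X)-\lambda)\,\phi_l\otimes\psi_l,\qquad k=\min\big(d,\#\{l:\sigma_l(X)>\lambda\}\big).$$
Let $W=\sum_{l\le k}\phi_l\otimes\psi_l$, $P=WW^*$, $Q=W^*W$ and $h=(I-P)\mathbf 1$. Equation (1) below is the agent-centric balance of Gamba et al. (2026a), written for each singular direction.

**Lemma 4 (Balance).** Every fit satisfies
$$\langle\mathbf 1,\phi_l\rangle=\kappa\langle\hat q,\psi_l\rangle\quad(l\le k),\qquad\text{so that}\quad\|h\|^2=1-\kappa^2\|Q\hat q\|^2,\tag{1}$$
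$$\bar r=2\hat c\mathbf 1+(1+\kappa\lambda)\hat q+Z^*\mathbf 1.\tag{2}$$
Moreover $\|\hat q\|\le\|\bar r\|$ and $|\hat c|\le\|\hat b\|\le\|R\mathbf 1\|$.

*Proof.* Stationarity in the intercepts gives $E^*\mathbf 1=\kappa\lambda\hat q$, $E\mathbf 1=\kappa\lambda\hat b$ and $\hat c=\langle\hat b,\mathbf 1\rangle=\langle\hat q,\mathbf 1\rangle$. Since $E\psi_l=\lambda\phi_l$ for $l\le k$, pairing the first identity with $\psi_l$ gives (1). Averaging the rows of $R=\hat R+E$ gives (2). By (1), $\langle Z^*\mathbf 1,\hat q\rangle\ge0$, so (2) yields $\langle\bar r,\hat q\rangle\ge\|\hat q\|^2$. The bound on $\hat b$ follows by exchanging reviewers and notes. ∎

### 3.2 Three Safeguards

Define
$$g=\frac h\lambda+\sum_{l\le k}\frac{\langle\mathbf 1,\phi_l\rangle}{\sigma_l(X)}\phi_l,\qquad w=\frac{g}{\kappa+\langle g,\mathbf 1\rangle}.$$
We call $w_i$ the number of *votes* of reviewer $i$, and $\pi(S)=\frac1n\sum_{i\in S}|w_i|$ the *weight* of $S$. Let $s_l(R)=\sigma_l(JRJ)$, which measures disagreement along the $l$-th strongest axis.

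**Theorem 5 (BMF is a weighted vote).** Every fit has $\hat q=Y^*w$. Thus $\hat q_j=\frac1n\sum_iw_ir_{ij}$ up to a constant common to all notes. Moreover $\pi(S)\le\sqrt\varepsilon\,\|w\|$, and
$$\frac1{\|w\|}\ \ge\ \max\left\{2\sqrt{\kappa\lambda},\ \ \frac{s_d(R)-\lambda}{5\|R\|},\ \ \sqrt{(1-\kappa^2\|\hat q\|^2)_+}\right\}.$$

*Proof.* By (1), $X^*h=E^*h=\kappa\lambda(I-Q)\hat q$, and $X^*$ maps the sum in $g$ to $\kappa Q\hat q$. So $X^*g=\kappa\hat q$, which rearranges to $\hat q=Y^*w$. The bound on $\pi(S)$ is Cauchy–Schwarz.

Put $\chi=\langle g,\mathbf 1\rangle>0$. Then $\chi\ge\|h\|^2/\lambda$ and $\|g\|^2\le\chi/\lambda$. Therefore
$$\|w\|^{-2}\ge\frac{\lambda(\kappa+\chi)^2}{\chi}\ge\max\{4\kappa\lambda,\|h\|^2\},\qquad 0<1-\langle w,\mathbf 1\rangle\le\frac{\kappa\lambda}{\|h\|^2}.\tag{3}$$
With (1), this gives the first and third bounds.

For the second, write $s_l=s_l(R)$. Consider the competitor whose intercepts are the grand mean and the centered row and column means, and whose $Z$ soft-thresholds the top $d$ singular values of $JRJ$. Its loss is at most
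$$\|JRJ\|_F^2-\sum_{l\le d}(s_l-\lambda)_+^2+2\kappa\lambda\|R\|^2 .$$
Let $s_l'=\sigma_l(JZJ)$. The loss of the fit is at least
$$\|JRJ-JZJ\|_F^2+2\lambda\|JZJ\|_*\ \ge\ \|JRJ\|_F^2+\sum_{l\le d}\big(s_l'^2-2s_l'(s_l-\lambda)_+\big).$$
Comparing the two gives $\big(s_d'-(s_d-\lambda)_+\big)^2\le2\kappa\lambda\|R\|^2$.

Next, $PJP=P-P\mathbf 1\otimes P\mathbf 1$ and $k\le d$ give $\sigma_d(JP)\le\|h\|$. Lemma 4 gives $\|Z\|\le\|X\|\le4\|R\|$. Since $Z=PZ$, we get $s_d'\le4\|h\|\|R\|$, and so
$$s_d-\lambda\le\|R\|\big(4\|h\|+\sqrt{2\kappa\lambda}\big).\tag{4}$$
By (3), the right side is at most $5\|R\|/\|w\|$. ∎

Weight limits what a coalition can achieve. If a unit vector $\zeta\perp\mathbf 1$ is orthogonal to every ballot before the coalition acts, then
$$|\langle\hat q,\zeta\rangle|=|\langle w,R\zeta\rangle|\le\pi(S).\tag{5}$$

## 4 Below the Threshold: A Square-Root Law

### 4.1 The Threshold

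Explaining the sincere ratings with quality vector $x$ costs a penalty of $\lambda F(x)$, where
$$F(x)=\kappa\|x\|^2+2\|X_x\|_*,\qquad X_x=R^0-\mathbf 1\otimes x .$$
For a subspace $L\supseteq L_0$, let $x_L$ be the unique minimizer of $F$ on $q+L$. Put $q^*=x_{L_0}$. When $d_0=1$, this is the min-min quality $q+\gamma^*v$ of Gamba et al. (2026a).

Let $G=(R^0R^{0*})^{1/2}$. Its range contains $\mathbf 1$, and we define
$$\kappa_0=\langle\mathbf 1,G^{+}\mathbf 1\rangle,$$
where $G^+$ is the pseudoinverse.

**Lemma 6 (When an extra axis matters).**

(a) We have $x_L=q^*$ if and only if $\kappa\|Q_Lq^*\|\le1$.

(b) The numbers $\kappa\|q^*\|-1$ and $\kappa-\kappa_0$ have the same sign.

*Proof sketch.* Part (a) is the subgradient condition at $q^*$. For (b), $\kappa\|q^*\|$ increases with $\kappa$, and the polar decomposition of $R^0$ solves the problem exactly at $\kappa_0$. The full proof is in Appendix A.1. ∎

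Suppose $d_0=1$ and $q\perp v$. Write $\mu_u$ for the mean ideology and $\sigma_q,\sigma_u,\sigma_v$ for the standard deviations. The square root of a $2\times2$ matrix then gives
$$\kappa_0=\frac1{\sigma_q}\cdot\frac{\sigma_q+\sigma_u\sigma_v}{\sqrt{(\sigma_q+\sigma_u\sigma_v)^2+\mu_u^2\sigma_v^2}} .$$
For a neutral pool the threshold is $1/\sigma_q$.

### 4.2 The Weight of a Bloc

**Theorem 7 (Stability).** Suppose that $d=d_0$, or that $d>d_0$ and $\kappa<\kappa_0$. If $R=R^0+N$ and $\|N\|+\lambda\le c$, then
$$\|h\|\ge c,\qquad\|\hat q-q^*\|\le C(\|N\|+\lambda).$$
If $N$ is the change made by a coalition $S$, then also
$$\pi(S)\le C\sqrt\varepsilon,\qquad\|\hat q-q^*\|_\infty\le C(\sqrt\varepsilon+\lambda).$$
When $d=d_0$, the first of these improves to $\pi(S)\le C\varepsilon$.

*Proof sketch.* For $d>d_0$, a small $h$ would make $G\succeq\mathbf 1\otimes\mathbf 1/\kappa$ hold approximately, which forces $\kappa\ge\kappa_0$. So the votes are bounded in mean square, and $\hat q$ lies near $q+L_0$. The balance equations then locate it. The full proof is in Appendix A.2. ∎

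The square root is attained. Let $H=1-\kappa^2\|Q_0q^*\|^2$.

**Theorem 8 (Square-root law).** Let $d>d_0$ and $\kappa<\kappa_0$. Fix $\tau>0$, let $z\perp\mathbf 1,L_0$ be a unit vector, and put $\beta=\kappa\langle q,z\rangle$. Suppose every member of $S$ adds $\tau z$ to her sincere ballot. As $\varepsilon\to0$ and $\lambda/\sqrt\varepsilon\to0$,
$$\omega:=\frac1n\sum_{i\in S}w_i=\left(\frac{-\beta}{\sqrt{H(H-\beta^2)}}+o(1)\right)\sqrt\varepsilon .$$

*Proof sketch.* The bloc creates a singular value of order $\sqrt\varepsilon$, which a spare axis fits. The balance equation on that axis determines $\omega$. The full proof is in Appendix A.3. ∎

The leading term does not depend on the size $\tau$ of the deviation. It is positive exactly when the bloc deviates against quality. Given a pattern $\zeta$, the choice $z=(\zeta-q_\perp/\|q_\perp\|)/\sqrt2$ with a small constant $\tau$ plants it with strength $\tau\omega/\sqrt2$. Together with (5) and Theorem 7, this shows that the best attainable strength is $\Theta(\sqrt\varepsilon)$ in this regime.

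## 5 Above the Threshold: Capture and Dictatorship

### 5.1 Main Result: A Small Coalition Chooses the Axes

**Theorem 9 (Capture).** Let $p=d-d_0\ge1$. Let $z_1,\dots,z_p$ be orthonormal and orthogonal to $\mathbf 1$ and $L_0$, and put $L=L_0+\operatorname{span}(z_l)$. Split $S$ into $p$ equal groups $S_l$, and let
$$R=R^0+N+\tau\sum_{l\le p}\mathbf 1_{S_l}\otimes z_l,\qquad\|N\|\le\delta,\quad0<\tau\le1 .$$
Put $a=\tau\sqrt\varepsilon$. If $\varepsilon\le c$ and $\delta+\sqrt\lambda\le ca$, then
$$\|\hat q-x_L\|^2\le C\left(a+\frac{\delta+\sqrt\lambda}{a}\right).$$

*Proof sketch.* Ignoring the coalition would cost more in squared error than it could save in penalty, so the fitted axes approximately span $L$. The regularizer then selects a gauge in $q+L$. The full proof is in Appendix A.4. ∎

Below the threshold $x_L=q^*$, so the choice of axes has a vanishing effect. Above it, the choice changes the scores by a constant.

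**Corollary 10 (The price of capture).** Let $d>d_0$, $\kappa>\kappa_0$ and $m\ge2d+2$. Suppose the ratings before manipulation are $R^0+N$, with $\|N\|\le\delta$ and $\lambda+\delta^2+1/n\le c$. There is a constant $c_0>0$ such that the following hold for every pattern $\zeta$.

(a) A coalition of at most $C(1+\lambda n+\delta^2n)$ reviewers can plant $\zeta$ with strength at least $c_0$.

(b) If $N\zeta=0$, every coalition that does so has at least $c\big(1+\lambda n+s_d(R^0+N)^2n\big)$ members.

In particular, the price is $\Theta(1+\lambda n)$ when $N=0$. The proof is in Appendix A.5.

The attack tolerates noise of constant variance. If $N$ has independent $\mathcal N(0,\Delta)$ entries, then $\|N\|\le2\sqrt\Delta\,(n^{-1/2}+m^{-1/2})$ with probability at least $1-e^{-(n+m)/2}$ (Davidson and Szarek, 2001). Such noise adds only $O(\Delta(1+n/m))$ reviewers to the bound in (a).

The matrix $N$ may also hold real but weak ideology. This covers the correctly specified one-axis model.

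**Corollary 11 (Polarization protects the one-axis model).** Let $d=1$ and $m\ge4$. Let the sincere ratings be $q_j+u_iv_j$, with $q,v$ of mean zero, and put $\bar q=q+\mu_uv$. Consider patterns orthogonal to both $q$ and $v$.

(a) If $\kappa\|\bar q\|>1$ and $\lambda+\sigma_u^2\sigma_v^2+1/n\le c$, the least coalition that plants a given pattern with strength $c_0$ has size $\Theta(1+\lambda n+\sigma_u^2\sigma_v^2n)$.

(b) If $\kappa\|\bar q\|<1$, the strength is at most $C\sqrt\varepsilon$, whatever the polarization.

Here the constants depend only on $\kappa$, $\|\bar q\|$ and $\|\bar q\|_\infty$.

*Proof.* For (a), apply Corollary 10 with $d_0=0$, $R^0=\mathbf 1\otimes\bar q$ and $N=(u-\mu_u\mathbf 1)\otimes v$. Then $\kappa_0=1/\|\bar q\|$ and $\|N\|=s_1(R^0+N)=\sigma_u\sigma_v$. For (b), Lemma 4 gives $\|\hat q\|\le\|\bar q\|+\varepsilon$. This suffices when $\varepsilon\ge c$. For smaller $\varepsilon$, use (5) and the third bound of Theorem 5. ∎

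### 5.2 One Reviewer

We now fix $n$ and let $\lambda\to0$, as Gamba et al. (2026a) do. Fix a reviewer $i$ such that the other sincere ballots affinely span $q+L_0$. For $d_0=1$, this says that the other reviewers do not all share one ideology.

**Theorem 12 (One reviewer steers the scores).** Let $d=d_0+1$. Let $t\perp\mathbf 1,L_0$ be a unit vector not parallel to $q_\perp$, and put $z=q_\perp-\langle q,t\rangle t$. Suppose reviewer $i$ adds $\tau z$ to her ballot, for any $\tau\ne0$, and all others are sincere. As $\lambda\to0$, every limit point of $\hat q$ has the form
$$\langle q,t\rangle\,t+x,\qquad x\in L_0+\mathbb Rz,\quad\|x\|\le1/\kappa .$$

*Proof.* Let $L=L_0+\mathbb Rz$. This is the row space of $JR$, and it has dimension $d$. Since $R\mathbf 1=0$, Lemma 4 gives $\hat b=0$ and $\hat c=0$. The model can represent $R$ exactly, so $\hat R\to R$ and $JZ\to JR$. As $Z$ has rank at most $d$, it follows that $Q\to Q_L$.

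Now $\bar r\in q+L$, $t\perp L$, and $q=Q_0q+z+\langle q,t\rangle t$. Hence (2) gives
$$(1+\kappa\lambda)(I-Q)\hat q=(I-Q)\bar r\ \longrightarrow\ (I-Q_L)q=\langle q,t\rangle t .$$
Finally, $\|Q\hat q\|\le1/\kappa$ by (1). ∎

In the running example $d_0=0$, $t\propto(0,1,-1)$, $z=(1,-\frac12,-\frac12)$ and $\tau=-0.1$. The limiting scores are $(0,\frac12,-\frac12)+\nu z$ with $|\nu|\le\sqrt2/5$. So A scores below $0.29$, B scores above $0.35$, and C is negative.

For $d_0=1$, call the notes *generic* if the sums of $(q_j,v_j)$ over two disjoint nonempty sets are linearly independent whenever the sets do not together contain every note. This holds for almost every pair $q,v$ of mean zero.

**Corollary 13 (Almost every ranking).** Let $d_0=1$, $d=2$ and $m\ge4$, with generic notes. There is a $\kappa_1$, depending only on $q$ and $v$, with the following property. For $\kappa\ge\kappa_1$, all but at most a fraction
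$$\frac2m\sum_{\ell=1}^{m-1}\frac1\ell$$
of the $m!$ rankings can be imposed by reviewer $i$. That is, an arbitrarily small change to her ballot makes BMF return the chosen ranking for all sufficiently small $\lambda$.

*Proof.* Given a ranking, let $T_\ell$ be its top $\ell$ notes and put $y_\ell=\sum_{j\in T_\ell}(q_j,v_j)$. These points form a closed polygon with $y_0=y_m=0$. By genericity, no three of $y_0,\dots,y_{m-1}$ are collinear.

Suppose $y_0$ is not a vertex of their convex hull. Then it is interior to the hull of the others, so there are $\alpha_\ell>0$ with $\sum_{\ell=1}^{m-1}\alpha_\ell y_\ell=(1,0)$. Let $t$ be the normalization of $J\sum_\ell\alpha_\ell\mathbf 1_{T_\ell}$. It orders the notes strictly as desired, and it satisfies $t\perp\mathbf 1,v$ and $\langle q,t\rangle>0$. Since $m\ge4$, a small perturbation keeps these properties and makes $t$ not parallel to $q_\perp$. Theorem 12 then imposes the ranking once $\kappa$ is large. There are finitely many rankings, so one $\kappa_1$ serves for all.

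It remains to count the rankings for which $y_0$ is a vertex. We use the cyclic-shift argument of Baxter (1961); see also Vysotsky and Zaporozhets (2018). The point $y_0$ is a vertex exactly when, for some $\ell$, all other points lie strictly to the left of the directed line from $y_0$ to $y_\ell$. Such an $\ell$ is unique. Exactly one of the $\ell$ cyclic shifts of the first $\ell$ notes keeps their intermediate points on the left, namely the shift that starts at the rightmost point. Genericity rules out ties. The same holds for the last $m-\ell$ notes. The fraction of such rankings is therefore
$$\sum_{\ell=1}^{m-1}\frac1{\ell(m-\ell)}=\frac2m\sum_{\ell=1}^{m-1}\frac1\ell .\qquad∎$$

## 6 Discussion and Conclusion

*Quality recovery and voting power.* Raising $\kappa$ reduces the bias caused by a skewed pool, because it removes whatever correlates with the fitted axes. For the same reason it gives more power to whoever controls an axis. With a spare axis and $\kappa>\kappa_0$, that power no longer vanishes with the coalition's share of the pool, provided $\lambda$ vanishes as fast.

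*Implications for Community Notes.* An added axis costs little in prediction error but can remove a safeguard. Before adding one, a platform should check that sincere disagreement along it is substantial, and repeat the check for models fitted to a single topic or community. Re-anchoring at the mean, as in Gamba et al. (2026b), prevents capture. The re-anchored score is $\hat q+Z^*\mathbf 1$, and by (2), (5) and Theorem 5 a pattern has strength at most $\varepsilon+\frac12\sqrt{\kappa\lambda\varepsilon}$ in it. By (2), however, that score is within $\kappa\lambda\|\bar r\|$ of the plain average, up to a constant.

*Limitations and future work.* We assume complete real-valued ratings, squared loss and global minimizers. Our attacks use knowledge of $q$ and $L_0$, and we do not treat $\kappa=\kappa_0$. The single-reviewer results require $\lambda$ small relative to $1/n$, as Theorem 5 shows they must. The deployed system has sparse ratings, a strongly polarized first axis and further filters, so we do not claim that a few accounts can capture it today. Extending the three safeguards to sparse ratings and measuring them on public data are the natural next steps.

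## Appendix A Additional Proofs

The *polar factor* $W_A$ of a matrix $A$ replaces its nonzero singular values by $1$. We use three standard facts.

- **(F1)** (Watson, 1992). The subgradients of $\|\cdot\|_*$ at $A$ are the matrices of operator norm at most $1$ whose Frobenius inner product with $A$ is $\|A\|_*$. Equivalently, they are the matrices $W_A+M$ with $\|M\|\le1$, $A^*M=0$ and $MA^*=0$.
- **(F2)** (Davis and Kahan, 1970, applied to the symmetric dilation). Let $A$ have rank $j$, and let $\|A'-A\|\le\sigma_j(A)/4$. Then the best rank-$j$ approximation of $A'$ has polar factor, column projection and row projection within $O(\|A'-A\|/\sigma_j(A))$ of those of $A$.
- **(F3)** (Bhatia, 1997, Chapter V). If $A,B\succeq0$ and $A^2\preceq B^2$, then $A\preceq B$.

Write $W_x$ for the polar factor of $X_x$, and $P_x=W_xW_x^*$. In particular $R^0=GW_0$, and $P_0$ projects onto $\operatorname{span}(\mathbf 1,u_1,\dots,u_{d_0})$. Unit vectors in this span have bounded entries, so
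$$\|P_0f\|\le C\sqrt\varepsilon\,\|f\|\quad\text{for every }f\text{ supported on }S.\tag{6}$$
For $x\in q+L_0$, the matrix $X_x$ has row space $L_0$. Its nonzero singular values are at least $c$, because $JX_x=JR^0$. Finally, put $y=G^+\mathbf 1$, so that $Gy=\mathbf 1$ and $\langle\mathbf 1,y\rangle=\kappa_0$.

### A.1 Proof of Lemma 6

(a) Let $h_*=(I-P_{q^*})\mathbf 1$. By (F1), the subgradients of $F$ at $q^*$ are the vectors
$$2(\kappa q^*-W_{q^*}^*\mathbf 1-e),\qquad e\perp L_0,\quad\|e\|\le\|h_*\| .$$
Optimality on $q+L_0$ gives $W_{q^*}^*\mathbf 1=\kappa Q_0q^*$, and hence $\|h_*\|^2=H$. The point $q^*$ is optimal on $q+L$ exactly when some subgradient is orthogonal to $L$. This happens exactly when $\kappa^2\|(Q_L-Q_0)q^*\|^2\le H$, which is the stated condition.

(b) First let $\kappa=\kappa_0$, and put $x=R^{0*}y/\kappa_0=W_0^*\mathbf 1/\kappa_0$. Then $x\in q+L_0$ and
$$X_x=(G-\mathbf 1\otimes\mathbf 1/\kappa_0)\,W_0 .$$
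The first factor is positive semidefinite, since Cauchy–Schwarz gives $\langle\mathbf 1,f\rangle^2=\langle Gy,f\rangle^2\le\kappa_0\langle f,Gf\rangle$ for all $f$. Its trace equals both $\|X_x\|_*$ and $\langle W_0,X_x\rangle_F$. By (F1), $2(\kappa_0x-W_0^*\mathbf 1)=0$ is a subgradient of $F$ at $x$. So $q^*=x$ and $\kappa_0\|q^*\|=\|W_0^*\mathbf 1\|=1$.

It remains to show that $\kappa^2\|q^*\|^2=\kappa^2\|q_\perp\|^2+\kappa^2\|Q_0q^*\|^2$ increases strictly with $\kappa$. The first term does. For the second, let $x,x'$ be the values of $Q_0q^*$ at $\kappa<\kappa'$. Then $-\kappa x$ and $-\kappa'x'$ are subgradients, at $x$ and $x'$, of the same convex function on $L_0$. So $\langle\kappa x-\kappa'x',x-x'\rangle\le0$, and Cauchy–Schwarz gives
$$(\kappa\|x\|-\kappa'\|x'\|)(\|x\|-\|x'\|)\le0 .$$
If the first factor were positive, the second would be too. Hence $\kappa\|x\|\le\kappa'\|x'\|$. ∎

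### A.2 Proof of Theorem 7

Put $\delta=\|N\|$ and $\eta=\delta+\lambda$. Since $R^0\mathbf 1=0$, Lemma 4 gives $|\hat c|,\|\hat b\|\le\delta$. Hence $\|Y-R^0\|\le3\delta$. It also gives $\|\hat q\|\le C$.

**Step 1: $h$ is bounded below.** If $d=d_0$, this follows from (4), because $s_d(R)\ge s_d(R^0)-\delta$ and $s_d(R^0)$ is a positive constant.

Let $d>d_0$. The matrix $X_{\hat q}$ has rank at most $d_0+1\le d$, so $\sigma_{d+1}(X)\le3\delta$ and $\|E\|\le3\eta$. Since $(I-P)Y=(I-P)E+h\otimes\hat q$, we obtain $\|PY-R^0\|\le C(\eta+\|h\|)$. Therefore
$$PYY^*P\preceq G^2+\xi^2I\preceq(G+\xi I)^2,\qquad\xi^2=C(\eta+\|h\|).$$
By (1), $W\hat q=P\mathbf 1/\kappa$. Consequently
$$A:=PYW^*=\sum_{l\le k}\sigma_l(X)\,\phi_l\otimes\phi_l+\frac1\kappa P\mathbf 1\otimes P\mathbf 1\ \succeq\ \frac1\kappa P\mathbf 1\otimes P\mathbf 1 .$$
Also $A^2=AA^*=PYQY^*P\preceq PYY^*P$. So (F3) gives $A\preceq G+\xi I$. Evaluating both bounds on $y$ yields
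$$\frac{(\kappa_0-\langle h,y\rangle)^2}{\kappa}\le\kappa_0+\xi\|y\|^2 .$$
Since $\kappa_0^2/\kappa>\kappa_0$, this forces $\eta+\|h\|$ to exceed a positive constant. For small $\eta$ we conclude that $\|h\|\ge c$.

**Step 2: $\hat q$ is near $q+L_0$.** By (3), $\|w\|\le C$ and $\langle w,\mathbf 1\rangle=1-O(\lambda)$. The point $x=R^{0*}w/\langle w,\mathbf 1\rangle$ lies in $q+L_0$. Since $\hat q=Y^*w$, we have $\|\hat q-x\|\le C\eta$ and $\|X-X_x\|\le C\eta$.

**Step 3: $x$ is near $q^*$.** If $d_0=0$, then $x=q^*$. Otherwise $\sigma_{d_0}(X)\ge c-C\eta>\lambda$, so $k\ge d_0$. Let $W',P',Q'$ be formed like $W,P,Q$ from the first $d_0$ singular pairs of $X$. By (F2), they are within $C\eta$ of $W_x,P_x,Q_0$. Equation (1) gives $W'^*\mathbf 1=\kappa Q'\hat q$, and so
$$\|\kappa Q_0x-W_x^*\mathbf 1\|\le C\eta .$$
Twice this vector is a subgradient at $x$ of $F$ restricted to $q+L_0$. Strong convexity gives $\|x-q^*\|\le C\eta$.

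**Step 4: Coalitions.** Now $\delta\le\sqrt\varepsilon$ and $\pi(S)\le\sqrt\varepsilon\|w\|\le C\sqrt\varepsilon$. Write $\hat q-q^*=N^*w+f$, where $f\in\operatorname{span}(\mathbf 1,q)+L_0$. Then $\|N^*w\|_\infty\le\pi(S)$ and $\|f\|_\infty\le C\|f\|\le C(\eta+\pi(S))$. This proves the entrywise bound.

Finally, let $d=d_0$. Theorem 5 with reviewers and notes exchanged gives $\hat b=(R-\mathbf 1\otimes(\hat c\mathbf 1+\hat q))\tilde w$, where $\|\tilde w\|^{-2}\ge1-\kappa^2\delta^2\ge\frac12$. So $\|\hat b\|_\infty\le C$, and every row of $X$ has norm at most $C$. For $l\le d$, the vector $\phi_l=X\psi_l/\sigma_l(X)$ therefore has bounded entries, and so do $h$ and $\lambda g$. Thus $\|w\|_\infty\le\lambda\|g\|_\infty/\|h\|^2\le C$, and $\pi(S)\le C\varepsilon$. ∎

### A.3 Proof of Theorem 8

We use A.2 with $\delta=\tau\sqrt\varepsilon$, taking $P'=0$ and $Q'=0$ if $d_0=0$. Here $R\mathbf 1=0$, so $Y=R$ and
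$$\hat q=R^*w=x+\tau\omega z+O(\lambda),\qquad\|x-q^*\|=O(\sqrt\varepsilon).$$
The ratio $\rho=\omega/\sqrt\varepsilon$ satisfies $|\rho|\le\|w\|\le C$. With $f=\mathbf 1_S/\sqrt\varepsilon-\rho\mathbf 1$,
$$X=X_x+\tau\sqrt\varepsilon\,f\otimes z+O(\lambda).$$

The projections $P',Q'$ are within $O(\sqrt\varepsilon)$ of $P_x,Q_0$. Hence $(I-P')X_x(I-Q')=O(\varepsilon)$. Also $P_x=P_{q^*}+o(1)$ by (F2). Using (6), we obtain
$$\sum_{l>d_0}\sigma_l(X)\,\phi_l\otimes\psi_l=(I-P')X(I-Q')=\tau\sqrt\varepsilon\,\big(f'\otimes z+o(1)\big),$$
where $f'=\mathbf 1_S/\sqrt\varepsilon-\rho h_*$. By (6) again, $\|f'\|^2=1+\rho^2H+o(1)$ and $\langle\mathbf 1,f'\rangle=-\rho H+o(1)$.

It follows that eventually $\sigma_{d_0+1}(X)\ge\tau\sqrt\varepsilon/2>\lambda$, so $k\ge d_0+1$. By (F2), the pair $(\phi_{d_0+1},\psi_{d_0+1})$ equals $(f'/\|f'\|,z)+o(1)$, up to a common sign. Since $\langle q^*,z\rangle=\langle q,z\rangle$, equation (1) for this pair reads
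$$\frac{-\rho H}{\sqrt{1+\rho^2H}}=\beta+o(1).$$
Lemma 6(b) gives $H-\beta^2\ge1-\kappa^2\|q^*\|^2>0$. Solving for $\rho$ proves the theorem. ∎

### A.4 Proof of Theorem 9

Put $R^1=R-N$, $\eta=\delta+\sqrt\lambda$ and $\theta=\eta/a\ge\eta$.

**Step 1: The predictions are accurate.** The model represents $R^1$ exactly with quality $q$ and penalty at most $C\lambda$. The difference $D=\hat R-R^1$ has rank at most $2d+2$. Optimality gives $\|N-D\|_F^2\le\|N\|_F^2+C\lambda$, and so
$$\|D\|_F^2\le2\delta\sqrt{2d+2}\,\|D\|_F+C\lambda .$$
Thus $\|D\|_F\le C\eta$. By Lemma 4, $|\hat c|,\|\hat b\|\le\delta$. So $\tilde R=\mathbf 1\otimes\hat q+Z$ also satisfies $\|\tilde R-R^1\|_F\le C\eta$.

**Step 2: The fitted axes nearly span $L$.** Let $e=e_0+e_1\in L$, with $e_0\in L_0$ and $e_1\perp L_0$. The vector $f=(R^1-R^0)e$ is supported on $S$ and has norm $a\|e_1\|/\sqrt p$. By (6),
$$\|JR^1e\|\ge\|(I-P_0)f\|\ge ca\|e_1\| .$$
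Since $JR^0e=JR^0e_0$, we also have $\|JR^1e\|\ge c\|e_0\|-a\|e_1\|$. Together these show that $JR^1$ has row space $L$ and $\sigma_d(JR^1)\ge ca$.

The matrix $JZ=J\tilde R$ is within $C\eta$ of $JR^1$. It therefore has rank $d$ and the same row space $\hat L$ as $Z$. By (F2), $\|Q-Q_L\|\le C\theta$.

**Step 3: The regularizer selects $x_L$.** The points $\tilde R^*\mathbf 1\in\hat q+\hat L$ and $R^{1*}\mathbf 1\in q+L$ are within $C\eta$ of each other. They are bounded, as are $\hat q$ and $x_L$. By Step 2, there are $x'\in\hat q+\hat L$ and $x''\in q+L$ with
$$\|x'-x_L\|\le C\theta,\qquad\|x''-\hat q\|\le C\theta .$$

Replacing $(\hat q,Z)$ by $(x',\tilde R-\mathbf 1\otimes x')$ is a gauge shift: it preserves the predictions and the rank bound. Hence $\tilde F(\hat q)\le\tilde F(x')$, where $\tilde F$ is $F$ with $\tilde R$ in place of $R^0$. Moreover $|\tilde F-F|\le2\|\tilde R-R^0\|_*\le C(a+\eta)$, and $F$ is Lipschitz on bounded sets. By strong convexity,
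$$\kappa\|x''-x_L\|^2\le F(x'')-F(x_L)\le C(a+\theta).$$
The theorem follows from $\|\hat q-x''\|\le C\theta$. ∎

### A.5 Proof of Corollary 10

(a) By Lemma 6(b), we can fix a constant $\alpha\in(0,\pi/2)$ with
$$\|q^*\|^2-\|q_\perp\|^2\sin^2\alpha>\kappa^{-2}.$$
Let $z_1=\cos\alpha\,q_\perp/\|q_\perp\|-\sin\alpha\,\zeta$. Choose orthonormal $z_2,\dots,z_p$, orthogonal to $\mathbf 1,q,L_0,\zeta$, with entries at most $\sqrt2$ in absolute value. To find each in turn, intersect the cube $[-1,1]^m$ with the required subspace, which has codimension at most $d+1$. A vertex of the intersection has at least $m-d-1\ge m/2$ entries equal to $\pm1$, and we normalize it.

With this choice $\kappa\|Q_Lq^*\|>1$, so $x_L\ne q^*$ by Lemma 6(a). Projecting out $z_2,\dots,z_p$ fixes the rows of $R^0$ and does not increase $F$. Hence $x_L=x+\nu z_1$, with $x\in q+L_0$ and $\nu\ne0$. For points of this form,
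$$F(x+\nu z_1)=\kappa\big(\|x\|^2+2\nu\|q_\perp\|\cos\alpha+\nu^2\big)+2\operatorname{tr}\big(X_xX_x^*+\nu^2\,\mathbf 1\otimes\mathbf 1\big)^{1/2}.$$
This function is determined by $\kappa$, $\alpha$ and the Gram matrices. Only its linear term in $\nu$ is not even in $\nu$, so the optimal $\nu$ is a negative constant. Define $c_0$ by $2c_0=\langle x_L,\zeta\rangle=|\nu|\sin\alpha$.

Take a constant $\tau\le1$ with $\tau\|z_l\|_\infty\le1$ for all $l$, and groups of size $\lceil Kn(\lambda+\delta^2)\rceil$. Then
$$\frac{\delta+\sqrt\lambda}{a}\le\frac{\sqrt2}{\tau\sqrt K},\qquad\varepsilon\le pK(\lambda+\delta^2)+\frac pn .$$
Choose the constant $K$ large, and then the bound on $\lambda+\delta^2+1/n$ small. Theorem 9 gives $\|\hat q-x_L\|\le c_0$, and so $\langle\hat q,\zeta\rangle\ge c_0$.

(b) By (5), $c_0\le\pi(S)\le\sqrt\varepsilon\|w\|$. So $S$ is nonempty, and Theorem 5 gives $\sqrt\lambda\le C\sqrt\varepsilon$ and $s_d(R)\le\lambda+C\sqrt\varepsilon$. The coalition changes $s_d$ by at most $\sqrt\varepsilon$. Hence $\lambda+s_d(R^0+N)^2\le C\varepsilon$. ∎
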